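\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Selfish Mining in Ethereum:\\ Thresholds against Arbitrary Withholding Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niu and Feng computed the hash power at which one particular selfish mining strategy becomes profitable in proof-of-work Ethereum. We study the threshold against all strategies of a single pool that may mine on any block, choose its uncle references and publish at any time. As in their model, delays, fees and timestamps are ignored, and a block may reference any number of uncles. First, suppose that the difficulty adjustment counts only regular blocks. We prove that the threshold is exactly the largest root of an explicit equation, provided that the pool attracts at most $95\%$ of the honest miners in a tie, and at most $50\%$ when it ties from behind. For uniform tie-breaking the root is about $5.35\%$. Second, suppose that referenced uncles are counted too, as in Byzantium. For uniform tie-breaking we prove that the threshold is at least $20\%$ and less than $24\%$. The upper bound improves on the $27.0\%$ of Niu and Feng and on the values $24.68\%$ and $24.4\%$ that come from later work. To our knowledge, the lower bounds are the first for Ethereum's uncle mechanism that hold for all such strategies.
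\end{abstract}

\section{Introduction}

\subsection{Motivation}
A pool that withholds blocks can earn more than its share of the hash power \cite{ES}. Proof-of-work Ethereum makes this attack cheaper, because a block that loses a race may still be paid as an uncle. Niu and Feng \cite{NF} quantified the effect for the Eyal--Sirer strategy under two difficulty rules. In \emph{scenario 1} only regular blocks are counted, and in \emph{scenario 2} referenced uncles are counted as well. With uniform tie-breaking, they found that the strategy becomes profitable at hash power $0.054$ and $0.270$, respectively.

Better attacks were later found for scenario 2. Bar-Zur, Eyal and Tamar \cite{BET} obtained $0.2468$ by solving a finite Markov decision process numerically. The formulas of Grunspan and P\'erez-Marco \cite{GP} for their Strategy 2A give about $0.244$. Each of these numbers concerns a restricted family of strategies, so none of them shows that a smaller pool should mine honestly. Such a guarantee is harder to prove than in Bitcoin. Since stale blocks earn money, the pool may want to mine below the tip, fork its own chain or return to an abandoned branch.

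\subsection{Objective and Contributions}
Our objective is to bound the threshold from both sides, for arbitrary strategies on the block tree. We keep the idealizations of \cite{NF}: one pool, no delay, no fees, no timestamp manipulation and no cap on references per block. Let $\gamma$ be the fraction of honest miners who follow the pool in a tie, and let $\delta\le\gamma$ be that fraction when the pool ties from behind.
\begin{itemize}
\item In scenario 1 we determine the threshold exactly for all $\gamma\le0.95$ and $\delta\le\min\{\gamma,1/2\}$ (Theorem~\ref{thm:one}). Up to the threshold, no strategy is expected to exceed its fair share by more than one block reward, however long it runs. Above it, an explicit strategy is profitable.
\item In scenario 2 we prove that no strategy is profitable with hash power at most $1/5$ if $\gamma\le1/2$. For $\gamma=\delta=1/2$ we give a strategy that is profitable with hash power below $0.24$ (Theorem~\ref{thm:two}).
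\end{itemize}

Section~\ref{sec:primer} recalls the reward rules, and Section~\ref{sec:model} describes the model and two strategies. Section~\ref{sec:analysis} contains the analysis, with the case-by-case arguments deferred to the appendices. Sections~\ref{sec:eval}--\ref{sec:end} give numerical values, limitations, related work and open questions.

\section{A Primer on Ethereum}\label{sec:primer}
Blocks form a tree whose root, the genesis block, has height $0$. A block $y$ may \emph{reference} an existing block $z$ if all of the following hold:
\begin{itemize}
\item the parent of $z$ is an ancestor of $y$, but $z$ is not;
\item no ancestor of $y$ references $z$;
\item the \emph{distance} $d=\mathrm{height}(y)-\mathrm{height}(z)$ lies in $\{1,\dots,6\}$.
\end{itemize}
Blocks on the main chain are \emph{regular} and all others are \emph{stale}. A regular block earns $1$. If a regular block references $z$ at distance $d$, then $z$ earns the uncle reward $(8-d)/8$ and the referencing block earns the nephew reward $1/32$ \cite{Wood}. From now on, ``referenced'' means referenced by a regular block. We write
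\[
\nu=1/32,\qquad c=1/8=4\nu .
\]
Thus $c$ is the smallest amount that a block loses by becoming stale.

\section{Selfish Mining on Ethereum}\label{sec:model}

\subsection{Mining Model}
One block is created in each step. Independently of the past, it belongs to the pool with probability $\alpha<1/2$ and to the honest miners with probability $\beta=1-\alpha$. Put $r=\alpha/\beta$. Let $P$ be the greatest height of a public block and $M$ the greatest height of any block. The \emph{lead} is $\ell=M-P$.

Before each step the pool may publish any of its blocks, together with the blocks on which they depend. It then chooses any parent and any valid references for the block it tries to mine. These choices may be randomized and may depend on the entire history.

An honest block extends a public block of height $P$, references every public block that it can, and is published at once. Hence each height $h$ has at most one honest block, denoted by $z_h$. We regard the genesis block as honest.

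\subsection{Network Model}
A pool block is \emph{late} if a block of the same height was already public when it was created. We use two parameters $0\le\delta\le\gamma\le1$, as Sakurai, Nakai and Shudo \cite{SNS} do for Bitcoin. Given the history, the parent of the next honest block obeys these rules.
\begin{itemize}
\item[(T1)] It is a late block with probability at most $\delta$.
\item[(T2)] If $z_P$ exists, it is a pool block with probability at most $\gamma$.
\item[(T3)] Suppose that height $P$ holds only $z_P$ and one pool block, published as soon as both existed. Then the pool block is chosen with probability exactly $\delta$ if it is late, and exactly $\gamma$ otherwise.
\end{itemize}
Our results hold for every tie-breaking rule with these properties. The first-seen rule has $\delta=0$. By \emph{uniform tie-breaking} we mean $\gamma=\delta=1/2$. As in \cite{SNS}, additional tied branches do not increase the pool's total support.

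\subsection{Mining Rewards}
Fix a horizon of $T$ steps. The main chain ends at the first published block of the final public height $P_T$. That block is never late. We write $\rho_h$ for the regular block of height $h$.

Let $R_T$ be the pool's reward on the main chain. Let $D_T$ be the number of mined blocks that are \emph{counted}: the regular blocks in scenario 1, and the regular and referenced blocks in scenario 2. The pool's absolute revenue, in the sense of \cite{NF}, is
\[
U_s=\limsup_{T\to\infty}\ \E R_T/\E D_T .
\]
Honest mining gives $U_s=\alpha$. A strategy is \emph{profitable} if $U_s>\alpha$. The \emph{threshold} $\alpha_i^*$ is the infimum of the $\alpha$ for which some strategy is profitable in scenario $i$.

\subsection{Mining Strategies}
\noindent\textbf{Strategy 1 (for scenario 1).} The pool references every block that it can. By default it mines on a highest block, preferring its own.
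\begin{enumerate}
\item When the pool finds a block, it publishes it at once if the block carries a reference and the pool has no other private block. Otherwise it withholds the block.
\item When an honest block is found at lead $\ell\ge3$, the pool publishes its block of the same height. At lead $1$ or $2$ it publishes everything.
\item When an honest block with $k\ge1$ references is found at lead $0$, and the number $N(k)$ in \eqref{eq:N} is positive, the pool spends the next step mining a sibling with the same references.
\end{enumerate}
This is the strategy of \cite{NF} with two changes. The pool does not risk a nephew reward on a lead of one, and it may fork an honest block to take its nephew rewards. The second change adapts the undercutting of transaction fees studied in \cite{CKWN}.

\medskip
\noindent\textbf{Strategy 2 (for scenario 2).} A cycle starts when the pool finds a block on the public tip and withholds it. Let $z$ be the next honest block.
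\begin{enumerate}
\item Suppose that the pool finds a second block before $z$ appears. It mines privately, without references, until the honest branch is only one block shorter, and then publishes all its $n$ blocks. It mines on them for one more step, referencing $z$ if and only if $n\le5$, and publishes the block if it finds one. The cycle ends.
\item Suppose that $z$ appears first. The pool publishes its block and keeps mining on its own branch, publishing each block at once. Its second block references $z$. The cycle ends when this branch becomes the unique longest one or falls two blocks behind.
\end{enumerate}
The single release and the omission of references come from \cite{GP}, and mining from behind is the trail-stubborn idea of \cite{NKMS}. Here the decision to reference $z$ depends on how close $z$ is to expiring.

\section{Analysis of Selfish Mining}\label{sec:analysis}

\subsection{Reward Analysis}
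Let $S_T$ be the number of pool blocks, and define the \emph{gain}
\begin{equation}\label{eq:G}
G=\alpha(T-D_T)+R_T-S_T .
\end{equation}
Since $\E S_T=\alpha T$, we have $\E G=\E R_T-\alpha\E D_T$. This is the linearization of \cite{SSZ}, centered by the pool's block count as in \cite{GP2}. In words, the pool gains $\alpha$ for each uncounted block and $\nu$ for each reference in its regular blocks. For each of its stale blocks it loses $1$ minus the uncle reward. As $\beta T\le\E D_T\le T$, a strategy is profitable exactly when $\limsup\E G/T>0$.

The first lemma bounds the chance that a block is displaced, whatever the pool does.

\begin{lemma}\label{lem:catch}
Let $w=(\alpha+\beta\delta)/(1-\alpha(1-\delta))$. Condition on the history up to some moment, and let $1\le h\le P$. Let $B$ be a set of existing blocks of height $h$. Call a block a \emph{rival} if it is neither in $B$ nor a descendant of a member of $B$.
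\begin{itemize}
\item[(a)] If all rivals have height less than $P$, then $\Pr(\rho_h\notin B)\le rw$.
\item[(b)] If all rivals have height at most $P$, and those of height $P$ are late, then $\Pr(\rho_h\notin B)\le w$.
\item[(c)] The probability that $\rho_{h+1}$ is a pool block not yet created is at most $\alpha(1+w)$.
\end{itemize}
These bounds increase with $\alpha$ and $\delta$.
\end{lemma}
\begin{proof}
Let $d$ be $P$ minus the greatest height of a rival. Put $Y=wr^d$ whenever the hypothesis of (b) holds, and $Y=1$ otherwise. Publishing cannot increase $Y$.

If $d\ge1$, an honest block raises $d$ by one. A pool block lowers $d$ by at most one, and it is late if it lowers $d$ to zero. So the expected next value of $Y$ is at most $w(\alpha r^{d-1}+\beta r^{d+1})=wr^d$. If $d=0$ and the hypothesis of (b) holds, (T1) bounds that value by $\alpha+\beta\delta+\beta(1-\delta)rw=w$. Thus $Y$ is a supermartingale. If $\rho_h\notin B$, the main chain ends in a rival that is not late, so $Y=1$ at time $T$. This proves (a) and (b).

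For (c), the next block is honest with probability $\beta$. In that case apply (a) to the set of all blocks then present at height $h+1$. The total is at most $\alpha+\beta rw$.
\end{proof}

To cover a whole range of hash powers, we let the pool have a true share $\alpha_0\le\alpha$ while computing \eqref{eq:G} with $\alpha$. This can only increase $G$. We shall bound $G$ using a \emph{ledger} $\Lambda$, which is a running sum of entries, and a \emph{potential} $\Phi$. Both start at $0$.

\begin{lemma}\label{lem:pot}
Suppose that publishing never increases $\Lambda+\Phi$. Before each step, suppose that the next entry plus the next potential is at most $\Delta_s$ after any pool block, and at most $\Delta_h$ in expectation after an honest block. If always
\begin{equation}\label{eq:pot}
\Delta_s\ge\Phi,\qquad \alpha\Delta_s+\beta\Delta_h\le\Phi ,
\end{equation}
then $\E\Lambda_T\le-\E\Phi_T$ for every true share $\alpha_0\le\alpha$.
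\end{lemma}
\begin{proof}
By \eqref{eq:pot}, $\Delta_h\le\Phi\le\Delta_s$. Hence $\alpha_0\Delta_s+(1-\alpha_0)\Delta_h\le\Phi$, and $\Lambda+\Phi$ is a supermartingale.
\end{proof}

\subsection{Revenue Analysis}\label{sec:rev}
We now compute the gain of Strategy 1 in scenario 1. Put
\[
q=\beta(1-\gamma),\qquad q'=\beta(1-\delta),\qquad p'=1-q',\qquad a=\frac{\alpha\beta}{\beta-\alpha}.
\]
The pool is \emph{at rest} if it has no private block, is not in a tie, has nothing to reference and is not forking. All values below are expected gains until the next rest.

Let $F(k)$ be the value when the pool's tip is public, has no competitor, and $k$ uncles await a reference. Let $N(k)$ be the value just after an honest block with $k$ references is found at lead $0$. Then $N(0)=0$ and
\begin{align}
F(k)&=\alpha k\nu+\beta N(k),\label{eq:F}\\
N(k)&=\alpha\bigl(\alpha+F(1)+p'k\nu-q'c\bigr)^+\qquad(k\ge1).\label{eq:N}
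\end{align}
To see \eqref{eq:N}, note that the sibling is found with probability $\alpha$. It creates one stale block, worth $\alpha$. It wins $k\nu$ with probability $p'$ and loses $c$ with probability $q'$. Finally, the loser of the tie awaits a reference, which is worth $F(1)$. For $k=1$ the two equations have the unique solution
\[
N(1)=\frac{\alpha\,(\alpha+\alpha\nu+p'\nu-q'c)^+}{1-\alpha\beta},
\]
and this makes $F$ and $N$ explicit.

A private branch is described by a Markov chain on triples $(\ell,k,g)$. Here $k$ uncles await a reference, and the next honest block extends the pool's chain with probability $g\in\{\gamma,1\}$. From $\ell\ge2$ the chain moves as follows.
\begin{itemize}
\item With probability $\alpha$ it pays $k\nu$ and moves to $(\ell+1,0,g)$.
\item With probability $\beta$ it moves to $(\ell-1,k+\xi,\gamma)$, where $\xi\in\{0,1\}$ has mean $g\,\ind{\ell\le6}$. The indicator appears because the new honest block is at distance $\ell$ from height $M+1$.
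\end{itemize}
At $\ell=1$ the chain pays $F(k)$ and stops. Let $W(\ell,k,g)$ be the expected total payment. The chain sees $(\ell-1)\beta/(\beta-\alpha)$ honest blocks on average, and all of them become stale. So the value of the private branch is
\[
V(\ell,k,g)=(\ell-1)a+W(\ell,k,g).
\]
Appendix~\ref{app:values} shows that
\begin{equation}\label{eq:W}
W(2,0,1)=\nu\Bigl[(1-\gamma)(1-\alpha^5)+\gamma\sum_{i=0}^4r^i\Bigr]-\E\bigl[\kappa\nu-F(\kappa)\bigr],
\end{equation}
where, with $y=1-\gamma+\gamma x$, the variable $\kappa\in\{0,\dots,5\}$ has generating function
\begin{equation}\label{eq:kappa}
\E x^\kappa=\sum_{m=1}^5\alpha^{m-1}\bigl[\beta^mxy^{m-1}+(\beta-\beta^m)y^m\bigr]+\alpha^5y^5 .
\end{equation}
A first withheld block is followed either by a lead of two or by a tie. Its value is therefore
\begin{equation}\label{eq:Psi}
\Psi(\alpha)=\alpha\bigl(a+W(2,0,1)\bigr)+\beta\bigl(\alpha+F(1)-qc\bigr).
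\end{equation}

\subsection{Threshold Analysis}

\begin{theorem}\label{thm:one}
Consider scenario 1 in the model of Section~\ref{sec:model}, with $\gamma\le0.95$ and $\delta\le\min\{\gamma,1/2\}$. Then $\Psi$ has a largest root $\alpha^*$ in $(0,1/2)$, and $\alpha_1^*=\alpha^*$. More precisely:
\begin{itemize}
\item[(i)] If $\alpha\le\alpha^*$, then $\E R_T\le\alpha\E D_T+1$ for every strategy and every $T$.
\item[(ii)] If $\alpha^*<\alpha<1/2$, then Strategy 1 is profitable.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:values} in Appendix~\ref{app:values} shows that $\alpha^*$ exists and that $\Psi>0$ on $(\alpha^*,1/2)$. Under Strategy 1, the periods between rests are independent and identically distributed. They have finite mean length and mean gain $\alpha\Psi(\alpha)$, and the gain during a period is bounded by a constant times its length. The renewal-reward theorem gives (ii).

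For (i), Appendix~\ref{app:one} defines a ledger that follows only the top of the block tree. It also defines correction terms, called bets, that account for later reorganizations. Lemma~\ref{lem:drift} shows that the ledger has mean less than $1$. Lemma~\ref{lem:bets} shows that the bets have nonpositive mean. Lemma~\ref{lem:cover} shows that $G$ never exceeds the ledger plus the bets.
\end{proof}

\begin{remark}
Strategy 1 attains the threshold. We do not claim that it maximizes the revenue above the threshold.
\end{remark}

\begin{theorem}\label{thm:two}
Consider scenario 2 in the model of Section~\ref{sec:model}.
\begin{itemize}
\item[(i)] If $\delta\le\gamma\le1/2$ and $\alpha\le1/5$, then $\E R_T\le\alpha\E D_T+2$ for every strategy and every $T$.
\item[(ii)] If $\gamma=\delta=1/2$, then Strategy 2 is profitable for all $\alpha$ in a neighborhood of $0.24$.
\end{itemize}
In particular, $0.2\le\alpha_2^*<0.24$ under uniform tie-breaking.
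\end{theorem}
\begin{proof}
Part (i) is proved in Appendix~\ref{app:two}. For (ii) we compute the mean gain of a cycle at $\alpha=0.24$. The pool loses a tie with probability $q=0.38$. Put $p=1-q$.

\emph{Case 1: the pool reaches a lead of two.} On average $\alpha/(\beta-\alpha)$ honest blocks are built above $z$. They have stale parents, so together they gain $\alpha^2/(\beta-\alpha)\approx0.110769$.

Let $u(n,\ell)$ be the expected gain from $z$ itself when the pool has $n$ blocks and lead $\ell$. If the pool mines the first seven regular blocks of the cycle, $z$ is never referenced. Hence $u(n,\ell)=\alpha$ for $n\ge7$, $u(6,1)=\alpha^2$, and $u(n,1)=\alpha\nu$ for $n\le5$. For $\ell\ge2$,
\[
u(n,\ell)=\alpha u(n+1,\ell+1)+\beta u(n,\ell-1).
\]
This gives $u(6,\ell)=\alpha(1-\beta^\ell)$ and the following rounded values.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 &$\ell=2$&$\ell=3$&$\ell=4$&$\ell=5$\\
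\midrule
$n=5$&0.038015&0.067275&0.094124&0.118035\\
$n=4$&0.021846&0.039193&0.058115&\\
$n=3$&0.015106&0.025428&&\\
$n=2$&0.011803&&&\\
\bottomrule
\end{tabular}
\end{center}
The mean gain in this case is $\alpha^2/(\beta-\alpha)+u(2,2)>0.1225$.

\emph{Case 2: the first block is tied.} Let $t_n$ be the mean gain of the cycle given a tie between branches of length $n$. Winning such a tie with $n\ge2$ gains $(n-1)\alpha+\nu$. Giving up with $n$ blocks loses $c+(n-1)\beta$. Therefore
\begin{align*}
t_1&=\alpha\nu+q(\alpha t_2-\beta c),\\
t_n&=p\bigl((n-1)\alpha+\nu\bigr)+q\alpha t_{n+1}-q\beta\bigl(c+(n-1)\beta\bigr)\qquad(n\ge2).
\end{align*}
Since $t_n=O(n)$ and $q\alpha<1$, we have $t_n=t_2+(n-2)\lambda$ for $n\ge2$, where
\[
\lambda=\frac{p\alpha-q\beta^2}{1-q\alpha}\approx-0.077782,\qquad
t_2=\frac{p(\alpha+\nu)+q\alpha\lambda-q\beta(c+\beta)}{1-q\alpha}\approx-0.103991 .
\]
Thus $t_1\approx-0.038084>-0.0381$.

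The mean gain of a cycle exceeds $0.24\cdot0.1225-0.76\cdot0.0381>0.0004$. It is continuous in $\alpha$, and cycles have finite mean length. The renewal-reward theorem gives (ii).
\end{proof}

\section{Evaluation}\label{sec:eval}
By Theorem~\ref{thm:one} and its proof, $\Psi(\alpha)>0$ exactly when $\alpha>\alpha_1^*$. Two evaluations of \eqref{eq:Psi} therefore bracket the threshold.
\begin{center}
\begin{tabular}{ccll}
\toprule
Scenario&$(\gamma,\delta)$&Threshold over all strategies&Earlier attacks\\
\midrule
1&$(0,0)$&between $0.0975$ and $0.0976$&\\
1&$(1/2,0)$&between $0.0540$ and $0.0541$&$0.054$ \cite{NF}\\
1&$(1/2,1/2)$&between $0.0534$ and $0.0535$&$0.054$ \cite{NF}\\
2&$(1/2,1/2)$&in $[0.20,0.24)$&$0.270$ \cite{NF}, $0.2468$ \cite{BET}, $0.244$ \cite{GP}\\
\bottomrule
\end{tabular}
\end{center}
The value $0.244$ is our evaluation of Theorem 2.11, Proposition 4.1 and Corollary 4.4 of \cite{GP} at $\gamma=1/2$.

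\section{Discussion}
Under uniform tie-breaking, the scenario 1 threshold of \cite{NF} is within $0.001$ of the true one, while their scenario 2 threshold is too high by more than $0.03$. They recommended counting uncles in the difficulty adjustment, but noted that the pool could respond with a new strategy. Our theorems show that the recommendation survives every response in the model: the threshold rises from less than $0.0535$ to at least $0.2$.

The security bounds depend on the model. They do not cover delays, fees, several strategic pools or timestamp attacks such as \cite{YSZ}. They also omit the deployed protocol's limit of two references per block. No block carries more than one reference under Strategy 2, so Theorem~\ref{thm:two}(ii) holds with that limit as well.

\section{Related Work}
For Bitcoin, Eyal and Sirer \cite{ES} introduced selfish mining, and Sapirshtein et al.\ \cite{SSZ} optimized it with Markov decision processes. The latter also observed that uniform tie-breaking helps a pool that catches up from behind. Lee \cite{Lee} corrected their upper-bound argument and certified tighter revenue bounds. Kiayias et al.\ \cite{KKKT} proved that honest mining is a best response for small miners, and Sakurai et al.\ \cite{SNS} obtained nearly matching bounds on the threshold. Our use of potentials follows these last two works. None of these papers treats uncle rewards.

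For Ethereum, Ritz and Zugenmaier \cite{RZ} simulated selfish mining. The closest works to ours are \cite{NF,GP,BET}, discussed above. From \cite{NF} we also take the idea of valuing a block by its expected fate at the time of its creation. Yang et al.\ \cite{YCMM} computed the relative revenue of eight fixed selfish and stubborn strategies. Grunspan and P\'erez-Marco \cite{GP2} proved that honest mining is optimal if the difficulty adjustment counts every honest stale block. Ethereum does not meet that hypothesis, because expired uncles and children of stale blocks are not counted.

\section{Conclusion and Future Work}\label{sec:end}
Within the model of Section~\ref{sec:model}, we have found the exact threshold in scenario 1 for $\gamma\le0.95$ and $\delta\le\min\{\gamma,1/2\}$. We have also confined the scenario 2 threshold to $[0.2,0.24)$ under uniform tie-breaking. Its exact value remains open, as do the other tie parameters and the effect of the two-reference limit on the lower bounds.

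\appendices
\section{The Value Functions}\label{app:values}
We first derive \eqref{eq:W} and \eqref{eq:kappa}. Start the Markov chain at $(2,0,1)$. The mean number of entries into level $\ell\ge2$ from below, counting the start, is $r^{\ell-2}$. This is also the mean number of downward steps from level $\ell$. The first downward step has $g=1$, and it starts from a level at most $6$ with probability $1-\alpha^5$. So the bracket in \eqref{eq:W} is the mean of $\sum\xi$. Each of these uncles pays $\nu$, except for the $\kappa$ uncles waiting at the end, which pay $F(\kappa)$ together.

The final run of downward steps has length $m$ with probability $r^{m-1}\beta^m=\alpha^{m-1}\beta$. The probability that it has length $m$ and contains the first downward step is $\alpha^{m-1}\beta^m$. Only its last five steps can contribute to $\kappa$. This gives \eqref{eq:kappa}.

\begin{lemma}\label{lem:values}
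Let $\delta\le\gamma<1$. Then $\Psi$ has a largest root $\alpha^*$ in $(0,1/2)$, is positive on $(\alpha^*,1/2)$, and
\[
(1-\gamma)/16<\alpha^*<\min\{1/10,\ (1-\gamma)/8\}.
\]
At $\alpha=\alpha^*$, formula \eqref{eq:N} also holds for $k=0$, and for all $\ell\ge1$ and $k\ge0$:
\begin{itemize}
\item[(a)] $\alpha\nu\le F(k+1)-F(k)\le2\alpha\nu$;
\item[(b)] $0\le W(\ell,k+1,g)-W(\ell,k,g)\le\nu$;
\item[(c)] $0\le W(\ell,k,1)-W(\ell,k,\gamma)\le(1-\gamma)\nu$;
\item[(d)] $W(\ell+1,k,\gamma)\ge W(\ell,k,\gamma)$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\Psi$ is continuous, and $\Psi/\beta>\alpha^2/(\beta-\alpha)+\alpha-qc$. The right side is positive if $\alpha\ge(1-\gamma)/8$. It is at least $1/80+1/10-9/80=0$ if $\alpha\ge1/10$.

Now take $\alpha=(1-\gamma)/16$. From \eqref{eq:F} and \eqref{eq:N}, $F(1)\le\alpha(\alpha+2\nu)/\beta\le2\alpha/15$. Also $qc=2\alpha\beta\ge15\alpha/8$, so $\alpha+F(1)-qc\le-\alpha/2$. Since $q'\ge q$, it follows that $N(k)\le\alpha k\nu$ and $F(k)\le k\nu$. Then \eqref{eq:W} gives $a+W(2,0,1)\le(\alpha+\nu)/(1-r)<1/8$. Hence $\Psi<\alpha/8-\alpha\beta/2<0$. This proves the statements about the root.

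At the root, \eqref{eq:Psi} gives $\alpha+F(1)-q'c\le\alpha+F(1)-qc<0$. So \eqref{eq:N} holds for $k=0$, and the increments of $N$ lie in $[0,\alpha\nu]$. This gives (a). An extra waiting uncle either pays $\nu$ or increases the final argument of $F$ by one, which gives (b). Replacing $g=\gamma$ by $g=1$ adds one uncle with probability at most $1-\gamma$, which gives (c).

For (d), run the chain from $(\ell+1,k,\gamma)$ until it first reaches level $\ell$, in a state $(\ell,k',\gamma)$. The payments so far are at least $(k-k')^+\nu$. Now apply (b).
\end{proof}

\section{Reward Analysis in Scenario 1}\label{app:one}
In this appendix $\alpha=\alpha^*$, and the pool's true share is at most $\alpha$. Since $\alpha<1/10$ and $\delta\le1/2$, the bounds of Lemma~\ref{lem:catch} satisfy
\begin{equation}\label{eq:num}
rw\le1/15,\qquad w\le3/5,\qquad\alpha(1+w)\le1/5 .
\end{equation}

\subsection{The Ledger}
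We classify each block when it is created, using the values of $P$, $M$ and $\ell$ just before that moment.
\begin{itemize}
\item The first block of height $h$ is the \emph{pioneer} $\pi_h$.
\item An honest block $z_h$ that is not a pioneer is a \emph{follower}. It is \emph{stray} if its parent is honest and is not the parent of $\pi_h$.
\item A pool block of height $M$ is a \emph{challenger} if it is the first pool block of that height. Otherwise it is a \emph{duplicate}.
\item A pool block of height less than $M$ is \emph{buried}. All other pool blocks are \emph{timely}.
\end{itemize}
There is a \emph{tie} if height $M$ holds both an honest block and a pool block. The tie is \emph{early} if $\pi_M$ belongs to the pool, and \emph{late} otherwise. It is \emph{lost} if $\pi_{M+1}$ is an honest child of $z_M$.

The ledger keeps a count $k$ of open \emph{claims} to nephew rewards, and a number $s$. Both are initially $0$. The entries are as follows.
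\begin{enumerate}
\item A follower or challenger is credited $\alpha$. A challenger opens a claim. A follower opens a claim if $\ell=1$, or if $\ell\le6$ and it is not stray.
\item A pool pioneer or a duplicate is credited $k\nu$ and clears all claims.
\item An honest pioneer clears all claims without credit, and $s$ becomes the number cleared.
\item A duplicate created at $\ell\ge1$, and a buried block of height at least $P$, receive an additional entry $\alpha-2\nu$.
\item When a pioneer ends a tie and the tie is lost, we debit $c$, plus $2/3$ if the honest block of the tie is stray. When a pioneer ends a late tie that is not lost, we credit $s\nu$.
\end{enumerate}
Between two pioneers, followers are created at strictly decreasing leads. Hence $k\le5$ when $\ell\ge1$, and always $k,s\le6$.

\begin{lemma}\label{lem:drift}
For every strategy, $\E\Lambda_T<1$.
\end{lemma}
\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:pot}. When $\ell\ge1$, put $g=\gamma$ if $z_P$ exists and is not the parent of $\pi_{P+1}$, and put $g=1$ otherwise. By (T2), an honest block created in the next step is stray with probability at least $1-g$. Define
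\[
\Phi(\ell,k,g)=V(\ell,k,g)+6\alpha\nu\,\ind{\ell=1,\ k\ge1,\ g=1}.
\]

\emph{Case 1: $\ell=0$.} The table defines $\Phi$ and gives the bounds. In it, $j$ indicates that $z_M$ is stray.
\begin{center}
\begin{tabular}{llll}
\toprule
Height $M$&$\Phi$&$\Delta_s$&$\Delta_h$\\
\midrule
pool blocks only&$F(k)$&$k\nu$&$N(k)$\\
honest block only&$N(s)$&$N(s)/\alpha$&$0$\\
early tie&$F(k)-q(c+2j/3)$&$k\nu$&$N(k)-(1-\gamma)(c+2j/3)$\\
late tie&$F(k)+p's\nu-q'c$&$(k+s)\nu$&$N(k)+\delta s\nu-(1-\delta)c$\\
\bottomrule
\end{tabular}
\end{center}
A pool pioneer leads to potential $\Phi(1,0,g)=0$, and a duplicate does no better than a pioneer. A buried block changes neither the ledger nor the potential. In the second row $k=0$, and a challenger yields $\alpha+F(1)+p's\nu-q'c\le N(s)/\alpha$. The last column follows from (T1) and (T2). In every row $\Delta_s\ge\Phi$ and $\alpha\Delta_s+\beta\Delta_h=\Phi$.

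\emph{Case 2: a pool block at $\ell\ge1$.} A pioneer yields $\Delta_s=k\nu+V(\ell+1,0,g)$. By Lemma~\ref{lem:values}(a),(b) and $8\alpha\le1$, we have $\Phi(\ell,k,g)\le k\nu+V(\ell,0,g)$. So any other pool block yields at most $(\alpha-2\nu)^++k\nu+V(\ell,0,g)$. By Lemma~\ref{lem:values}(c),(d) and $a\ge\alpha\ge2(1-\gamma)\nu$,
\[
V(\ell+1,0,g)-V(\ell,0,g)\ge a-(1-\gamma)\nu\ge(\alpha-2\nu)^+ .
\]
Thus $\Delta_s$ bounds every pool block, and $\Delta_s\ge\Phi$.

\emph{Case 3: an honest block at $\ell\ge2$.} It is credited $\alpha$, opens a claim with probability at most $g\,\ind{\ell\le6}$, and leaves $g=\gamma$. The recursion for $W$, Lemma~\ref{lem:values}(b) and the identity
\begin{equation}\label{eq:a}
\alpha\ell a+\beta\bigl(\alpha+(\ell-2)a\bigr)=(\ell-1)a
\end{equation}
give \eqref{eq:pot}.

\emph{Case 4: an honest block at $\ell=1$.} We may take $\Delta_h=\alpha+F(k+1)-qc-\frac23q(1-g)$. Since $\Psi(\alpha)=0$,
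\[
\alpha\Delta_s+\beta\Delta_h\le\alpha k\nu+\beta\bigl(F(k+1)-F(1)\bigr)-\tfrac23\beta q(1-g).
\]
For $k=0$ this is at most $0=\Phi$. For $1\le k\le5$, Lemma~\ref{lem:values}(a) bounds it by $F(k)+6\alpha\nu-\frac23\beta q(1-g)$. This equals $\Phi$ if $g=1$. If $g=\gamma$ it is at most $F(k)=\Phi$, because $\gamma\le0.95$ gives
\[
\tfrac23\beta^2(1-\gamma)^2\ge0.027(1-\gamma)\ge\tfrac{3}{128}(1-\gamma)\ge6\alpha\nu .
\]

\emph{Case 5: publishing.} The potential changes only if the lead drops. If it drops to $\ell'\ge1$, then
\[
\Phi(\ell',k,1)\le V(\ell',k,\gamma)+a\le V(\ell,k,\gamma)\le\Phi(\ell,k,g).
\]
If it drops to $0$, the new potential is $F(k)=V(1,k,\gamma)\le\Phi(\ell,k,g)$.

Finally, $\Phi\ge-(c+2/3)>-1$ in every state.
\end{proof}

\subsection{The Bets}
The ledger treats a tie as settled after one more pioneer, although the pool may later overturn it. We correct for this with four kinds of random variables, called \emph{bets}. Each is placed at a specified moment and evaluated at time $T$.
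\begin{itemize}
\item[(B1)] A buried block $x$ is created at height $h<P$. The bet pays $\alpha+7\nu$ if $\rho_{h+1}$ is created after $x$, and $\alpha-7\nu$ otherwise.
\item[(B2)] A duplicate $x$ of height $h$ is created at $\ell=0$. The bet pays $\alpha-c+\nu\ind{\rho_{h+1}\text{ is a pool block}}+\nu\ind{x\text{ is regular}}$.
\item[(B3)] A tie at height $h$ is lost and $z_h$ is stray. The bet pays $2/3-25\nu\ind{z_h\text{ is regular}}$.
\item[(B4)] After a lost tie at height $h$, the pool creates its first block $x$ of height $h+1$ whose parent is not $z_h$. The bet pays $10\nu$ if $z_h$ is stale, and $-25\nu$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:bets}
Each bet has nonpositive conditional mean when it is placed.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:catch} and \eqref{eq:num}.

For (B1), apply (a) to all existing blocks of height $h+1$. The mean is at most $1/10-7\nu+14\nu/15<0$.

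For (B2), $x$ is late. Apply (c), and apply (b) to the other blocks of height $h$. The mean is at most $1/10-c+\nu/5+3\nu/5=0$.

For (B3), apply (a) to $\{z_h\}$. The mean is at most $2/3-25\nu\cdot14/15<0$.

For (B4), apply (b) to $\{z_h\}$. The only rival above height $h$ is $x$, which is late. The mean is at most $10\nu\cdot3/5-25\nu\cdot2/5<0$.
\end{proof}

\begin{lemma}\label{lem:cover}
In every outcome, $G$ is at most $\Lambda_T$ plus the sum of the bets.
\end{lemma}
\begin{proof}
The number $T-D_T$ equals the number of non-pioneers plus the number of pioneers above height $P_T$. So $G$ consists of three kinds of terms:
\begin{itemize}
\item $\alpha$ for each of these blocks;
\item $\nu$ for each honest block referenced by the pool;
\item $e(x)$ for each stale pool block $x$, where $e(x)+1$ is the sum of the uncle and nephew rewards that the pool receives for $x$.
\end{itemize}
If the parent of $x$ is stale, then $e(x)=-32\nu$. In that case we split off a term $-25\nu$, called the \emph{fine} of $x$, and redefine $e(x)=-7\nu$. Let $J(x)$ indicate that the pool references $x$ at distance $1$. Then always $e(x)\le-c+\nu J(x)$. Moreover, $e(x)\le-7\nu$ unless $x$ is referenced at distance $1$.

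We now match the terms of $G$ against entries and bets. Along the way we set aside a \emph{reserve} of $7\nu$ for each regular buried block and of $\nu$ for each regular duplicate.

\emph{Step 1: buried blocks.} A buried block $x$ of height $h$ needs $\alpha+7\nu$ if it is regular, including its reserve. It needs $\alpha+e(x)\le\alpha-3\nu$ if it is stale.

Suppose that $h<P$ at its creation. If $\rho_{h+1}$ is older than $x$, then $x$ is stale and is not referenced at distance $1$. So (B1) suffices in both outcomes.

Suppose that $h\ge P$ at its creation. The entry $\alpha-2\nu$ suffices if $x$ is stale. If $x$ is regular, then $\pi_{h+1}$ is an older pool block with a stale parent, and its fine makes up the difference.

\emph{Step 2: duplicates.} Suppose that height $h$ has $n+1$ timely pool blocks, of which $n$ are duplicates. Let $x_h$ be the regular one if there is one, and the first one otherwise. Each of the other $n$ blocks has $e\le-c+\nu\ind{\rho_{h+1}\text{ is a pool block}}$. Each duplicate supplies either (B2) or the entry $\alpha-2\nu=\alpha-c+2\nu$. Together these pay for those $n$ terms $e$, for the duplicates' terms $\alpha$ and for any reserve.

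\emph{Step 3: remaining terms $\alpha$ and negative bets.} Followers and challengers are paid by entry 1. A pioneer above height $P_T$ equals $x_h$ and has $\alpha+e(x_h)\le0$.

The debit $2/3$ and (B3) add up to $-25\nu\ind{z_h\text{ is regular}}$. If a stray $z_h$ is regular, then the parent of $\pi_h$ is stale, so the fine of $\pi_h$ offsets this amount. The negative outcome of (B4) is offset by the fine of its block $x$, which is not a pioneer.

\emph{Step 4: ties.} At a height $h\le P_T$, two terms may remain: $e(x_h)$ if $x_h$ is stale, and a nephew reward for $z_h$. If $\rho_h$ is buried, one $\nu$ of its reserve pays the latter.

If $x_h$ is stale and no tie was lost at $h$, we drop $e(x_h)\le0$. If $x_h$ is stale and a tie was lost, the debit $c$ is matched by $e(x_h)$, and only $\nu J(x_h)$ remains.

If $x_h$ is regular although a tie was lost, then $\rho_{h+1}$ exists and is a pool block whose parent is not $z_h$. So (B4) was placed and pays $10\nu=c+6\nu$. This refunds the debit and leaves $6\nu$.

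We record a consequence.
\begin{itemize}
\item[$(*)$] If $\pi_h$ is honest and $\rho_h$ is a timely pool block, then $\nu$ is available for each claim cleared by $\pi_h$.
\end{itemize}
Indeed, $\rho_h$ is late and so is not the tip of the main chain. Hence the late tie at $h$ was ended by a pioneer. Either $s\nu$ was credited, or the tie was lost and $6\nu\ge s\nu$ is left from (B4).

\emph{Step 5: nephew rewards.} Each height $h$ now has at most one unpaid term. It is a nephew reward earned by a pool block $\rho_m$, with $h<m\le h+6$, for referencing a block $b$. Either $b=z_h$ and $x_h$ is regular, or $b=x_h$, the tie at $h$ was lost and $m=h+1$. Three cases are immediate.
\begin{itemize}
\item If one of $\rho_{h+1},\dots,\rho_{h+6}$ is buried, its reserve pays. Each such reserve is used here for at most six heights.
\item If $\rho_{h+6}$ is a duplicate, its reserve pays.
\item If $b$ is a stray follower, its parent is regular. So the parent of $\pi_h$ is stale, and the fine of $\pi_h$ pays.
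\end{itemize}
Assume that none of these applies. We show that a block of height $h$ opened a claim before $\rho_m$ was created. This is clear if $z_h$ is a pioneer, since the challenger opened one. It is also clear if $z_h$ is a follower created at lead $1$. Otherwise $z_h$ was created at a lead $\ell\ge2$. Then there was no tie at $h$, so $b=z_h$, and $b$ is not stray. The block $\rho_m$ is timely and younger than $b$. Hence $m\ge h+\ell-1$, with equality only if $\rho_m$ is a duplicate. Since $\rho_{h+6}$ is not a duplicate, $\ell\le6$, and $z_h$ opened a claim.

Let $M$ be the greatest height when this claim was opened. The block $\rho_m$ is either a duplicate of height $M$ or is higher, so the claim was eventually cleared. If a pool block cleared it, entry 2 pays.

Otherwise an honest pioneer $\pi_{M+1}$ cleared it, and $m\ge M+1$. This pioneer is stale. That is obvious if $m=M+1$. If $m>M+1$, then $b=z_h$ was public, so a regular $\pi_{M+1}$ or one of its ancestors would have referenced $b$ before $\rho_m$ did. Hence $\rho_{M+1}$ is a timely pool block, and $(*)$ pays.

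It remains to check that no fine is used twice. The fine of a pioneer $\pi_h$ is used in Step 1 only if $\rho_{h-1}$ is a pool block. It is used in Steps 3 and 5 only if $\rho_{h-1}$ is honest, with $z_h$ regular in Step 3 and stale in Step 5. These cases exclude one another. The fine of any other block is used only for its own bet (B4). All unused entries and bets are nonnegative, and all unused fines are negative.
\end{proof}

\section{Reward Analysis in Scenario 2}\label{app:two}
We prove Theorem~\ref{thm:two}(i). Here $\alpha=1/5$ and the true share is at most $\alpha$. Thus $a=4/15$, and the three bounds of Lemma~\ref{lem:catch} are at most $1/6$, $2/3$ and $1/3$.

We assign each nephew reward to the referenced block. A regular block then has gain $0$. A stale honest block has gain $\alpha$ if it is unreferenced, $\nu$ if the pool references it, and $0$ otherwise. A stale pool block has gain $-\beta$ if it is unreferenced. In all cases its gain is at most $-c+\nu J\le-3\nu$, where $J$ indicates that the pool references it at distance $1$.

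\subsection{Contests}
Let $y_h$ be the first pool block of height $h$, and call any other pool block of that height \emph{extra}. Let $G_h$ be the total gain at height $h$ plus $3\nu$ for each extra block there. If $y_h$ or $z_h$ does not exist, then $G_h\le0$.

Otherwise there is a \emph{contest} at $h$, which \emph{opens} when the second of these two blocks is created. It is \emph{late} if that block is $y_h$. It is \emph{early} if $z_h$ is created at lead $1$, and \emph{covered} if $z_h$ is created at a lead $\ell\ge2$. It is a \emph{sibling} contest if $y_h$ and $z_h$ have the same parent. Define three indicators:
\begin{itemize}
\item $Z=1$ if $z_h$ is stale;
\item $X=1$ if $Z=1$ and $\rho_{h+1},\dots,\rho_{h+6}$ are all pool blocks;
\item $I=1$ if the contest is covered, or if $\rho_{h+1}$ is a pool block created after the opening.
\end{itemize}

In a non-sibling contest $G_h\le Z-\beta$, because $y_h$ has a stale parent when $Z=0$, and $G_h\le\alpha$ when $Z=1$. In a sibling contest with a stale parent, $G_h\le\alpha-\beta+3\nu<-c$. In every sibling contest with $h\le P_T-6$,
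\begin{equation}\label{eq:sib}
G_h\le-c(1-Z)+\nu I+(\alpha-\nu)X .
\end{equation}
To check this when the parent is regular, note that any regular honest block within distance $6$ references a stale $z_h$, unless an ancestor has done so. Hence $z_h$ gains $\nu$ only if $I=1$, and it gains $\alpha$ only if $X=I=1$. If $Z=0$, then $y_h$ gains at most $-c+\nu I$. At each of the six highest public heights, \eqref{eq:sib} can fail by at most $\alpha$.

Call an early contest \emph{lost} if the next block is an honest child of $z_h$. This has probability at least $2/5$, unless the contest opens in step $T$. By Lemma~\ref{lem:catch}(a), an early contest has $\E Z\le1-\frac25\cdot\frac56=\frac23$. By Lemma~\ref{lem:catch}(b), so does a late contest. Both have $\E I\le1/3$ by Lemma~\ref{lem:catch}(c). All these means are conditional on the history at the opening.

Suppose that an early sibling contest with a regular parent is lost, but $Z=1$. Then $z_{h+1}$ is the first block of its height and has a stale parent. So there is a late contest at $h+1$ in which $z_{h+1}$ is stale. We move $c$ from $G_h$ to $G_{h+1}$. After these transfers:
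\begin{itemize}
\item early sibling contests satisfy \eqref{eq:sib} with $\ind{\text{lost}}$ in place of $1-Z$;
\item late non-sibling contests satisfy $G_h\le(1+c)Z-\beta$;
\item late sibling contests still satisfy \eqref{eq:sib}, since one that receives $c$ has a stale parent and had $G_h<-c$.
\end{itemize}

\begin{lemma}\label{lem:exp}
Put $i=\ell-1$ for a covered contest opened at lead $\ell$, and $i=0$ for any other contest. Then $\E X\le(5/2)^i/40$ at the opening.
\end{lemma}
\begin{proof}
We may assume $i\le4$. Suppose that $X=1$, and let $\rho_{h+1},\dots,\rho_m$ be the maximal run of pool blocks, so that $m\ge h+6$. At most $i$ of them exist at the opening. We have $P=m$ at time $T$ or just before the honest block $\rho_{m+1}$ is created. Let $S$ and $H$ count the pool and honest blocks created since the opening. At that moment $S\ge m-h-i$ and $H\le m-h$, so $S+i\ge\max\{6,H\}$.

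The probability that this inequality ever holds increases with the pool's share. As in the double-spending calculation of \cite{Ros}, condition on the value $j$ of $H$ when $S$ reaches $6-i$. The probability is at most
\[
\sum_{j\ge0}\binom{5-i+j}{j}\alpha^{6-i}\beta^jr^{(j-6)^+}=\Pr(K\ge6-i)+4^i\Pr(K\ge6),
\]
where $K$ is binomial with parameters $11-i$ and $1/5$. For $i=0,\dots,4$ this is less than $0.024$, $0.059$, $0.135$, $0.282$ and $0.519$, respectively. Each is less than $(5/2)^i/40$.
\end{proof}

\subsection{The Ledger}
When a contest opens, we enter the following upper bound on the conditional mean of $G_h$. Here $\varepsilon=\nu/3+(\alpha-\nu)/40<0.01464$.
\begin{center}
\begin{tabular}{lll}
\toprule
Contest&Sibling&Non-sibling\\
\midrule
early&$-0.0353\ (\ge\varepsilon-2c/5)$&$-2/15$\\
late&$-0.027\ (\ge\varepsilon-c/3)$&$-1/20$\\
covered, at lead $\ell$&$u_\ell=\nu+(\alpha-\nu)\min\{1,(5/2)^{\ell-1}/40\}$&$\alpha$\\
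\bottomrule
\end{tabular}
\end{center}
We also enter $-0.05$ for each extra block. We enter $-0.006$ whenever a publication reduces the lead to $0$ and height $M$ holds an extra block. These two charges total at most $3\nu$ per extra block. Allowing for the six highest heights and for a contest opened in step $T$, we obtain
\begin{equation}\label{eq:last}
\E G\le\E\Lambda_T+6\alpha+c .
\end{equation}

Call the state \emph{single} if height $P$ holds exactly one block, counting private blocks. Call it \emph{split} if $\ell\ge1$ and $z_P$ exists but is not the parent of $y_{P+1}$. Call it \emph{crowded} otherwise. An honest block at $\ell\ge1$ always opens a sibling contest in a single state. In a split state it does so with probability at most $1/2$. After an honest block at $\ell\ge2$ the state is split.

Put $v_\ell=\sum_{m\ge0}\alpha^m\beta u_{\ell+m}$. Then $0\le v_\ell\le\alpha$, $v_\ell=\alpha v_{\ell+1}+\beta u_\ell$, and $v_2\le\nu+(\alpha-\nu)/10$. In particular, $a-\alpha+v_2<0.115$. Define $\Phi$, $\Delta_s$ and $\Delta_h$ by the following table.
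\begin{center}
\begin{tabular}{cllll}
\toprule
Lead&State&$\Phi$&$\Delta_s$&$\Delta_h$\\
\midrule
$0$&single&$0$&$0$&$0$\\
$0$&crowded&$0.006$&$0.03$&$0$\\
$1$&single&$0$&$0.115$&$-0.0293$\\
$1$&split&$0$&$4/15$&$-0.078$\\
$1$&crowded&$0.03$&$4/15$&$-0.0293$\\
$\ell\ge2$&single&$(\ell-1)a-\alpha+v_\ell$&$\ell a-\alpha+v_{\ell+1}$&$u_\ell+(\ell-2)a$\\
$\ell\ge2$&other&$(\ell-1)a$&$\ell a$&$\alpha+(\ell-2)a$\\
\bottomrule
\end{tabular}
\end{center}

Since $a-\alpha=1/15>0.03$, every potential at a lead $\ell\ge2$ is at least every potential at a smaller lead. So publishing can raise $\Phi$ only when the lead drops from $1$ to $0$ and the new state is crowded. The entry $-0.006$ pays for that increase.

A pool block never has a positive entry. At $\ell\ge1$, the best pool block is therefore one that increases the lead, and it leaves the type of the state unchanged. At $\ell=0$, a pool block that turns a single state into a crowded one has an entry of at most $-0.027$. This justifies the column $\Delta_s$. The column $\Delta_h$ is the mean entry plus the next potential. For example, at lead $1$ in a split state, this sum is at most $\frac12(-0.0353-2/15)+0.006<-0.078$.

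In every row $\Delta_s\ge\Phi$. The inequality $\alpha\Delta_s+\beta\Delta_h\le\Phi$ holds with equality at lead $0$, and by \eqref{eq:a} also at leads $\ell\ge2$. In the three rows with lead $1$, its left side is less than $-0.0004$, $-0.009$ and $0.0299$, respectively. As $\Phi\ge0$, Lemma~\ref{lem:pot} gives $\E\Lambda_T\le0$. By \eqref{eq:last}, $\E G<2$, which proves Theorem~\ref{thm:two}(i). \hfill$\square$

\end{document}
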